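\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}

\newcommand{\bV}{\mathbf{V}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\imp}{\rhd}

\title{On Fully Specified TCP-nets and Lexicographic Preference}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
TCP-nets let a user state that one attribute is more important than another, all else being equal and possibly depending on the context. Such statements are meant to be much weaker than lexicographic preference. We show that the difference nearly disappears when the net is \emph{full}, that is, when it orders the values of every variable and ranks every pair of variables in every context. Suppose that each variable has at least three values, and that each variable on which the preferences over another variable depend has at least four. Then a full TCP-net is consistent if and only if its statements are those of a lexicographic preference tree. No acyclicity or independence is assumed, and neither bound on the domains can be lowered. For these nets, consistency is decidable in polynomial time, every entailed comparison has a flipping sequence of polynomial length when the net is consistent, and dominance in consistent nets is NP-complete. For full nets over binary variables, both problems are PSPACE-complete. With at least four values per variable, we also show that a partially specified net can be completed consistently exactly when it has a lexicographic model.
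\end{abstract}

\section{Introduction}

A system that recommends or configures products has to know which compromises its user prefers, and it usually has to learn this from simple qualitative statements. CP-nets \citep{BBDHP} record statements about the values of one attribute at a time. TCP-nets \citep{BDS} add statements of conditional relative importance, such as ``in a small apartment, the rent matters more to me than the commute.'' This statement compares two apartments only if they are identical apart from rent and commute.

There is an obvious way to give consistent answers to all such questions. The user picks one attribute as the most important. For each of its values she picks a second attribute, and so on. The result is a \emph{lexicographic preference tree} \citep{Wilson04,Booth}. \citet{BDS} prove that conditionally acyclic TCP-nets are consistent by building such a tree. They also regard lexicographic orders as too strong a model for most users, and pairwise importance appears to leave much more room. Any attribute may condition the importance of any other two, and nothing in the definitions asks one attribute to come first in all contexts.

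How much room there actually is lies behind three questions that \citet{BDS} left open. Which nets beyond the conditionally acyclic ones are consistent? Which orders can TCP-nets express? What is the exact complexity of dominance testing? We study these questions for \emph{full} nets, in which every question about the values of one variable or the importance of two variables has been answered. Call a net \emph{rich} if every variable has at least three values and every variable with an outgoing preferential dependence has at least four.

Our main result is that \emph{a rich full TCP-net is consistent only if it comes from a lexicographic tree}. In particular, some attribute is more important than each of the others in every context, and the preferences over its values are unconditional. This is a dictatorship theorem in the tradition of \citet{Fishburn75}. Its hypotheses concern only outcomes that differ on at most two attributes, and they allow both preference and importance to vary with the context.

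The theorem leads to answers to all three questions for rich full nets. We also determine the complexity of reasoning in full nets over binary variables, which turn out to be the hard case. In the following table, the last two rows refer to consistent nets.

\begin{center}
\begin{tabular}{|l|c|c|}
\hline
 & rich full nets & binary full nets\\
\hline
consistency & in P & PSPACE-complete\\
dominance & NP-complete & PSPACE-complete\\
one non-dominated solution & linearly many feasibility tests & PSPACE-hard\\
\hline
\end{tabular}
\end{center}

Fullness is a strong requirement on a net that is actually elicited. The theorem nevertheless constrains every net whose user \emph{could} answer the remaining questions. With at least four values per variable, elicitation can be carried to the end without contradiction exactly when the statements collected so far have a lexicographic model.

Section~\ref{S:background} fixes the definitions. Section~\ref{S:structure} proves the main theorem, and Section~\ref{S:verify} derives the consistency test and the consequences for partially specified preferences. Section~\ref{S:reasoning} treats optimization and dominance, and Section~\ref{S:binary} treats binary variables. Open questions and related work are discussed in Section~\ref{S:discussion}.

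\section{Importance, TCP-nets, and Lexicographic Trees}
\label{S:background}

We first describe importance as a property of a preference order, and then recall the two representations that we compare.

\subsection{Decisive Orders}

Let $\bV$ be a set of $n$ variables, where $X$ has a domain $\cD(X)$ of at least two values. An \emph{outcome} $o$ assigns a value $o[X]$ to every variable. A \emph{preference order} is a strict partial order $\succ$ on outcomes. Domains are finite, except that Section~\ref{S:structure} also allows infinite ones.

A \emph{face} is the set of outcomes obtained by fixing the values of some variables. The other variables are \emph{free} in the face. Faces with one, two and three free variables are \emph{lines}, \emph{planes} and \emph{cubes}. An $X$-line is a line whose free variable is $X$.

\begin{definition}
A free variable $X$ \emph{rules} a plane if there is a total order on $\cD(X)$ such that $o\succ o'$ whenever $o$ and $o'$ lie in the plane and $o[X]$ is better than $o'[X]$. A preference order is \emph{decisive} if it totally orders every line and every plane has a ruler.
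\end{definition}

Thus $X$ rules a plane on $X,Y$ when it is more important than $Y$ given the values that the plane fixes. A plane has at most one ruler. A decisive order totally orders each plane, but it need not be total.

We say that $Y$ \emph{influences} $Z$ if two $Z$-lines that differ only in the value of $Y$ are ordered differently. An order is \emph{rich} if every variable has at least three values and every variable that influences another has at least four.

\subsection{TCP-nets}

A TCP-net $\cN$ \citep{BDS} gives each variable $X$ a set of parents, joined to $X$ by \textsf{cp}-arcs, and a conditional preference table (CPT) that maps assignments to the parents to strict partial orders on $\cD(X)$. A pair $X,Y$ may also carry an importance arc. An \textsf{i}-arc states $X\imp Y$ unconditionally. A \textsf{ci}-arc has a \emph{selector set} contained in $\bV\setminus\{X,Y\}$, and a conditional importance table (CIT) whose rows state $X\imp Y$ or $Y\imp X$ for assignments to this set. An \emph{importance statement} is an \textsf{i}-arc or a row of a CIT. All tables are listed explicitly.

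For $X\imp Y$ to be meaningful in a plane, the CPT of $X$ must give the same order throughout that plane, and we require this.\footnote{In the original semantics, $Y$ is simply not a parent of $X$. Our requirement is slightly weaker, and it allows every lexicographic tree to be written as a net. The examples and hardness proofs below also meet the original requirement.}

An \emph{improving flip} from $o$ replaces the value of one variable $X$, its \emph{leader}, by a value that is better according to the CPT of $X$ at $o$. It may also change, in any way, one variable $Y$ for which $\cN$ states $X\imp Y$ at $o$. An order \emph{satisfies} $\cN$ if $o'\succ o$ for every flip from $o$ to $o'$. Hence $\cN$ is \emph{satisfiable}, or consistent, exactly when there is no cycle of flips. In that case $o'\succ o$ holds in all satisfying orders, written $\cN\models o'\succ o$, exactly when a nonempty sequence of flips leads from $o$ to $o'$. Deciding this is \emph{dominance testing}.

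A net is \emph{conditionally acyclic} if, for every assignment to the selectors, the following arcs form an acyclic graph: the \textsf{cp}-arcs, the importance arcs as oriented by the assignment, and arcs from each selector to both ends of its \textsf{ci}-arc.

\begin{definition}
A TCP-net is \emph{full} if every CPT entry is a total order and every pair of variables carries an \textsf{i}-arc or a \textsf{ci}-arc with a complete table. It is \emph{rich} if every variable has at least three values and every variable with an outgoing \textsf{cp}-arc has at least four.
\end{definition}

In a full net, importance is stated also for pairs joined by a \textsf{cp}-arc. Every order that satisfies a rich full net is rich and decisive.

\begin{example}[\textsf{Apartment Search}]
\label{e:apartment}
The variables $R$, $C$ and $S$ stand for rent, commute and size. Each takes the values $0,1,2$, from worst to best. Rent and commute are both more important than size. If $S=0$ then $R\imp C$, and otherwise $C\imp R$. At every outcome the three attributes are ranked linearly. Still, writing outcomes as $(R,C,S)$, we have the cycle
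\[
(0,2,0)\prec(1,0,0)\prec(2,0,1)\prec(0,1,1)\prec(0,2,0).
\]
Over the values $0,1$ the same statements are consistent. There, no flip lowers $R+C$, and a flip that lowers $S$ raises $R+C$. On a cycle $S$ would therefore be constant, and the pair $R,C$ would keep rising in a fixed lexicographic order. $\Diamond$
\end{example}

\subsection{Lexicographic Trees}

A \emph{lexicographic tree} on a face $F$ is a leaf if $F$ has no free variables. Otherwise it consists of a node, labeled with a free variable $X$ and a total order on $\cD(X)$, and of one lexicographic tree on each face $F\cap\{X=x\}$. Unless stated otherwise, $F$ is the set of all outcomes. Each outcome follows a path that lists all the variables, and ``above'' and ``below'' refer to positions on such a path. A tree $T$ defines a total order: $o\succ_T o'$ if $o$ takes the better value at the node where the two paths split. We call $T$ a \emph{lexicographic model} of $\cN$ if $\succ_T$ satisfies $\cN$.

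The following notion lets us treat orders, nets and trees together.

\begin{definition}
A \emph{pattern} assigns a total order to every line and a ruler to every plane, so that within each plane all lines of its ruler are ordered alike. A \emph{root} of a face is a free variable that rules all planes of the face in which it is free.
\end{definition}

Every decisive order has a pattern, and the pattern determines the order on each plane. Every full net has a pattern, whether or not it is satisfiable. The order $\succ_T$ is decisive, and the first free variable of a face that we meet in descending $T$ is a root of that face.

\section{The Structure of Decisive Orders}
\label{S:structure}

We prove the main theorem in two steps. The first concerns three variables, and it is where richness is used to produce a root.

\begin{lemma}
\label{l:cube}
In a rich decisive order, every cube has a root.
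\end{lemma}

\begin{proof}
Suppose that a cube on $X,Y,Z$ has no root. Three planes witness this, so we may replace any infinite domain by a finite subset of at least four values. Write the outcomes of the cube as $(x,y,z)$, and write $X\imp_z Y$ if $X$ rules the plane $Z=z$. We use three observations, each valid under any renaming of the variables.

\medskip
(a) \emph{If $X$ rules some plane $Y=y$ and some plane $Z=z$, then all planes ruled by $X$ use the same order on $\cD(X)$.} Indeed, two planes of different kinds share an $X$-line. We then speak of \emph{the order of $X$}.

\medskip
(b) \emph{Suppose that $X\imp_c Y$, $Y\imp_d X$, and $Y\imp_x Z$ for all $x$. If $X\imp_y Z$, then $y$ has at most one better value and at most one worse value in the order of $Y$.} Here (a) applies to both $X$ and $Y$. Name three values of $X$, in increasing order, $0,1,2$. If $y<y'<y''$, we obtain the cycle
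\[
(0,y'',c)\prec(1,y,c)\prec(2,y,d)\prec(0,y',d)\prec(0,y'',c).
\]
If $y''<y'<y$, we obtain the cycle
\[
(2,y'',c)\prec(2,y',d)\prec(0,y,d)\prec(1,y,c)\prec(2,y'',c).
\]

(c) Call an outcome \emph{cyclic} if its three planes have three different rulers. \emph{A cyclic outcome is best on one of its lines and worst on another.} Say that $X\imp Y\imp Z\imp X$ at the outcome. If its three lines contained better outcomes $o_X,o_Y,o_Z$, we would have $o_X\succ o_Y\succ o_Z\succ o_X$. Three worse outcomes would give the reverse cycle.

\medskip
Draw an arc from one variable to another if the first rules some plane on the two. Every pair is joined by an arc. Since there is no root, every variable has an incoming arc.

Suppose first that there is no directed triangle. Then there is a cycle of length two, say on $X$ and $Y$, and by symmetry we may assume an arc from $X$ to $Z$. An arc from $Z$ to $Y$ would close a triangle, so $Y\imp_x Z$ for all $x$. Now an arc from $Z$ to $X$ would close a triangle, so $X\imp_y Z$ for all $y$. The worst value of $Y$ contradicts (b).

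We may therefore assume that the sets
\[
A=\{x: Y\imp_x Z\},\qquad B=\{y: Z\imp_y X\},\qquad C=\{z: X\imp_z Y\}
\]
are all nonempty. The outcomes in $A\times B\times C$ are cyclic, and so are those in the product of the three complements. Rotating the names of the variables rotates the three sets. We distinguish cases by how many of them are proper subsets of their domains.

\emph{None is proper.} Every outcome is cyclic. A maximal outcome of the cube is best on all three of its lines, contrary to (c).

\emph{Only $C$ is proper.} By (a), all $Y$-lines carry the order of $Y$. Choose $z\in C$, a value $y$ that is neither best nor worst, and a value $x$ that is neither best nor worst in the plane $Z=z$. The cyclic outcome $(x,y,z)$ is extreme on at most one line, contrary to (c).

\emph{Only $B$ and $C$ are proper.} Choose $c\in C$ and $d\notin C$. Observation (b) applies to every $y\notin B$, and there is such a $y$. Hence $Y$ has exactly three values, and $B$ contains the best and the worst of them. Let $x$ be neither best nor worst in the plane $Z=c$, and apply (c) to $(x,y,c)$ for $y\in B$. When $y$ is worst, $c$ is best on the $Z$-line. When $y$ is best, $c$ is worst on the $Z$-line. So the three-valued variable $Y$ influences $Z$, contrary to richness.

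\emph{All three are proper.} Observation (a) applies to every variable. Each line through a cyclic outcome lies in a plane ruled by the variable of that line, so it carries the order of that variable. By (c), one of $A,B,C$ consists of the best value alone, since otherwise we could choose a non-best value from each. Likewise, another consists of the worst value alone. In the same way, two of the three complements are singletons. For some variable, then, both the set and its complement are singletons. This variable has only two values, a contradiction.
\end{proof}

The second step does not assume that the pattern comes from an order. This will matter for the consistency test.

\begin{lemma}
\label{l:global}
A pattern in which every cube has a root is the pattern of exactly one lexicographic tree.
\end{lemma}

\begin{proof}
Let $F$ be a face with at least one free variable, and let $o\in F$. The rulers of the planes through $o$ define a tournament on the free variables of $F$. It has no directed triangle, because the root of a cube beats the other two variables. Hence some variable $X$ beats all the others at $o$.

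Let $o'\in F$ differ from $o$ only on $Z$, and let $Y\ne X$ be free. If $Z\in\{X,Y\}$, the planes on $X,Y$ through $o$ and $o'$ coincide. Otherwise, consider the cube on $X,Y,Z$ through $o$. Its root must be $X$, since $Y$ and $Z$ lose to $X$ at $o$. In both cases $X$ beats $Y$ at $o'$. Moreover, the $X$-lines through $o$ and $o'$ coincide or lie in a plane ruled by $X$, so they are ordered alike.

Any two outcomes of $F$ are connected by changes of single variables. Thus $X$ is a root of $F$, and all $X$-lines in $F$ have the same order. Label a node with $X$ and this order, and continue in each face $F\cap\{X=x\}$. The resulting tree has the given pattern. It is unique because a face has at most one root.
\end{proof}

\begin{theorem}
\label{t:main}
Let $\succ$ be a rich decisive order. There is exactly one lexicographic tree $T$ such that $\succ$ and $\succ_T$ agree on all pairs of outcomes that differ on at most two variables. They also agree on every pair whose paths in $T$ split at two values that are not adjacent in the order of that node. In particular, if $\succ$ orders every line densely, then $\succ$ equals $\succ_T$.
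\end{theorem}

\begin{proof}
The first claim follows from Lemmas~\ref{l:cube} and~\ref{l:global}. For the second, let $o$ and $o'$ split at a node labeled $X$, with $o[X]<x<o'[X]$. We use induction on the number of variables below this node. If there are none, $o$ and $o'$ lie on a line. Otherwise let $Y$ label the child reached by $x$, and take values $y<y'<y''$ in the order of that child. Obtain $p$ from $o$ by setting $(X,Y)=(x,y)$, and $q$ from $o'$ by setting $(X,Y)=(x,y'')$. Then $o\prec p$ and $q\prec o'$ by the first claim, and $p\prec q$ by induction. The last claim follows because a dense order has no adjacent values.
\end{proof}

The binary version of Example~\ref{e:apartment} shows that the bound of three values cannot be lowered. The bound of four cannot be lowered either.

\begin{example}[\textsf{Three-Valued Parent}]
\label{e:ternary}
Let $X,Y,Z$ take the values $0<1<2$. Arrange the outcomes in three tiers, from worst to best:
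\begin{enumerate}
\item those with $Y=0$ and $Z\ne1$, ordered by $Z$ and then by $X$;
\item those with $Y=1$ or $Z=1$, ordered by $X$, then by $Y$, then by $Z$;
\item those with $Y=2$ and $Z\neq1$, ordered by $Z$ and then by $X$.
\end{enumerate}
In this total order, $Y\imp Z$ always holds. We have $X\imp Y$ if $Z=1$, and $Y\imp X$ otherwise. We have $X\imp Z$ if $Y=1$, and $Z\imp X$ otherwise. The order is decisive, and its only influence is that of $Y$ on $Z$. It therefore satisfies a full net with a single \textsf{cp}-arc. No variable is a root. $\Diamond$
\end{example}

\section{Verifying Consistency}
\label{S:verify}

Testing conditional acyclicity is coNP-hard in general \citep{BDS}, and it provides only a sufficient condition for consistency. For rich full nets we obtain an exact condition that is easy to test. We then ask what remains true when some statements are missing.

\subsection{Full Nets}

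\begin{definition}
A \emph{conflict} consists of three variables and three importance statements about pairs among them, such that each of the variables is the less important one in one of the statements, and no variable outside the triple receives different values in the conditions of two of the statements.
\end{definition}

In Example~\ref{e:apartment}, a conflict is formed by $R\imp S$, by $R\imp C$ given $S=0$, and by $C\imp R$ given $S=1$.

\begin{theorem}
\label{t:consistency}
For a rich full TCP-net $\cN$, the following are equivalent:
\begin{enumerate}
\item $\cN$ is satisfiable;
\item $\cN$ contains no conflict;
\item $\cN$ has the pattern of a lexicographic tree.
\end{enumerate}
Hence satisfiability of rich full TCP-nets is decidable in polynomial time.
\end{theorem}

\begin{proof}
If a cube has no root, each of its variables loses in some plane of the cube. The three statements responsible agree with the values fixed by the cube, so they form a conflict. Conversely, the conditions of a conflict extend to a common assignment outside its triple, and this assignment defines a cube with no root. Thus (2) says that every cube has a root.

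Now (1) implies (2) by Lemma~\ref{l:cube}, applied to a satisfying order, and (2) implies (3) by Lemma~\ref{l:global}. If (3) holds for a tree $T$, then $\succ_T$ satisfies $\cN$, because every flip stays within a line or a plane. Finally, (2) can be checked by inspecting all triples of importance statements.
\end{proof}

Theorem~\ref{t:consistency} is a converse to the construction by which \citet{BDS} prove consistency: some tree must be behind the net. In one case, conditional acyclicity itself is necessary. Suppose that a satisfiable rich full net has no \textsf{cp}-arcs, and that every \textsf{ci}-arc has one selector and a nonconstant table. If $Z$ selects between $X$ and $Y$, it is the root of every cube on $X,Y,Z$. The arcs from selectors then add nothing to the transitive tournament at an outcome, so the net is conditionally acyclic.

We also obtain the expressive power of full nets. For a tree $T$, let $\succ_T^{(2)}$ be the transitive closure of the comparisons $o\succ_T o'$ between outcomes that differ on at most two variables.

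\begin{corollary}
\label{c:express}
Let every domain have at least four values. The orders entailed by satisfiable full TCP-nets are exactly the orders $\succ_T^{(2)}$, and different trees give different orders.
\end{corollary}

\begin{proof}
The flips of a net with the pattern of $T$ are exactly the comparisons that generate $\succ_T^{(2)}$. Every pattern can be written as a full net, using tables over all the other variables. The claim now follows from Theorem~\ref{t:consistency} and the uniqueness in Theorem~\ref{t:main}.
\end{proof}

\subsection{Partially Specified Preferences}

A net can be extended to a satisfiable full net exactly when some decisive order satisfies it. Satisfaction involves only outcomes that differ on at most two variables, so Theorem~\ref{t:main} gives the following.

\begin{corollary}
\label{c:complete}
An arbitrary TCP-net with at least four values per variable can be extended to a satisfiable full net if and only if it has a lexicographic model.
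\end{corollary}

A consistent net with no lexicographic model is thus a dead end for elicitation. Such nets exist on nearly every graph. The \emph{importance graph} of a net is the undirected graph of its importance arcs.

\begin{theorem}
\label{t:graphs}
Fix a graph $G$ on $\bV$ and an integer $m\geq3$. Consider the TCP-nets with importance graph $G$, complete CITs, no \textsf{cp}-arcs, and the order $0<\dots<m-1$ on every domain. All satisfiable nets of this kind have lexicographic models if and only if $G$ consists of one clique and isolated vertices.
\end{theorem}

\begin{proof}
If $G$ has this form, place the isolated variables at the top of the tree. Each assignment to them leaves a satisfiable rich full net on the clique, and Theorem~\ref{t:consistency} supplies the subtree.

Any other graph contains an induced path on three vertices or an induced pair of disjoint edges. We give a satisfiable net on each of these in which every variable loses somewhere.

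On the path $Y-X-Z$, let $X\imp Y$ exactly when $Z=0$, and $X\imp Z$ exactly when $Y=0$. A flip that lowers $X$ ends in the set $Q=\{Y>0,\,Z>0\}$, and no flip from $Q$ lowers $Y$ or $Z$. A cycle therefore either avoids $Q$, or stays in $Q$ with $Y$ and $Z$ constant. In both cases $X$ is never lowered, so it is constant. Then $Y$ and $Z$ are never lowered either, so there is no cycle.

On two disjoint edges, let the first variable of each pair be the more important one exactly when the other pair has the values $(0,0)$. A flip leaves its leader positive. On a cycle, each pair is therefore always or never at $(0,0)$. Both importance arcs then have a fixed direction, so there is no cycle.

To extend either net to $G$, put the remaining variables first in a fixed order, and direct the remaining edges accordingly. These variables are constant on any cycle, so the net stays satisfiable. A face whose free variables are those of the small net has no root in any satisfying order. Hence there is no lexicographic model.
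\end{proof}

Although the exact conclusion needs fullness, an approximate conclusion holds when few answers are missing. The bound does not depend on the sizes of the domains.

\begin{theorem}
\label{t:robust}
Let $n\ge3$, let every domain have at least four values, and let $\succ$ totally order every line. Suppose that, for each pair of variables, at most a fraction $\varepsilon$ of its planes have no ruler. Then there is a lexicographic tree $T$ such that, for all but a fraction $2n^5\varepsilon$ of the outcomes $o$, the orders $\succ$ and $\succ_T$ agree on every line through $o$ and have the same ruler in every plane through $o$.
\end{theorem}

\begin{proof}
A \emph{subgrid} is a product of four-element subsets of the domains. Within a subgrid, each cube is cut by twelve planes. Call a subgrid containing $o$ \emph{good for $o$} if these twelve planes have rulers for every cube through $o$. Let $\beta(o)$ be the probability that a uniformly random subgrid containing $o$ is not good for $o$. By the union bound, the mean of $\beta$ is at most $12\binom n3\varepsilon$.

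Fix a face $F$, and let $\beta_F$ be the mean of $\beta$ on $F$. If a free variable $X$ beats all other free variables at $o\in F$, give $o$ the \emph{label} consisting of $X$ and the order of the $X$-line through $o$. Choose $o,o'\in F$ independently and uniformly, and then a uniform subgrid containing both. Pass from $o$ to $o'$ by replacing one coordinate at a time. Each of the $n+1$ outcomes on this path is uniform in $F$. Given that outcome, the subgrid is, by symmetry, uniform among those containing it. So the subgrid is good for all of them with probability at least $1-(n+1)\beta_F$.

In this event, Lemma~\ref{l:cube} gives a root to every cube of the subgrid through an outcome on the path. The first two paragraphs of the proof of Lemma~\ref{l:global} then show that $o$ has a label and that the label is preserved along the path. The probability that two independent outcomes share a label is at most the largest probability of a label. Hence some label is carried by at least a fraction $1-(n+1)\beta_F$ of $F$.

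Build $T$ from the top, giving the node of each face a most frequent label, or any label if none occurs. The faces at each of the $n$ levels partition the outcomes. The fraction of outcomes that fail to carry the label of some node on their path is therefore at most $n(n+1)\cdot12\binom n3\varepsilon\le 2n^5\varepsilon$. All other outcomes have the stated property.
\end{proof}

\section{Reasoning about Rich Full TCP-nets}
\label{S:reasoning}

We now turn to the two reasoning tasks of \citet{BDS}: finding a feasible outcome that no feasible outcome dominates, and comparing two given outcomes.

\subsection{Finding a Non-dominated Solution}

The tree of Theorem~\ref{t:consistency} has exponentially many nodes, but any one of them can be computed from the tables. Its variable is the winner of the tournament at an arbitrary outcome of its face, and its order is the CPT entry at that outcome. The top-down search of \citet{BDS} and \citet{Wilson04} therefore needs no acyclicity assumption.

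\begin{corollary}
\label{c:opt}
Given a satisfiable rich full TCP-net and a satisfiable set of hard constraints, a non-dominated solution can be found in polynomial time using at most $\sum_X|\cD(X)|$ tests of whether a partial assignment extends to a solution.
\end{corollary}

\begin{proof}
Descend the tree $T$, taking at each node the best value that extends to a solution. This finds the best solution under $\succ_T$, and $\succ_T$ satisfies the net.
\end{proof}

\subsection{Dominance Testing}

By Theorem~\ref{t:main}, the tree decides a dominance query unless the two outcomes split at adjacent values. In the remaining case we must look for a flipping sequence. We show that a short one always suffices. The idea is to follow an arbitrary sequence while maintaining a product set of outcomes that can all be reached quickly. This set has to be changed only polynomially many times.

\begin{theorem}
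\label{t:short}
Let $\cN$ be a satisfiable rich full TCP-net, and let $M=\sum_X|\cD(X)|$. If $\cN\models t\succ s$, then there is a sequence of at most $n^2M$ improving flips from $s$ to $t$.
\end{theorem}

\begin{proof}
Let $T$ be the tree of $\cN$. A flip from an outcome improves one variable at its node on the path of that outcome, and may change any one variable below this node.

Fix a flipping sequence from $s$ to $t$. We follow it while maintaining a \emph{box} $B=\prod_X B_X$ that contains the current outcome. Initially $B=\{s\}$. When a flip from $p$ to $q$ leaves the box, we \emph{repair} the box until it contains $q$. Let $Y$ be the highest variable on the path of $q$ with $q[Y]\notin B_Y$. Call a variable $Z$ above $Y$ \emph{raised} if $B_Z$ contains a value worse than $q[Z]$ at the node of $Z$ on this path. If there are raised variables, let $Z$ be the highest one, and let $z$ be the worst value of $B_Z$ at its node. There are three types of repair.
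\begin{enumerate}
\item If no variable is raised, add $q[Y]$ to $B_Y$.
\item If some variable is raised and $|B_Y|=1$, delete $z$ from $B_Z$ and set $B_Y=\cD(Y)$.
\item If some variable is raised and $|B_Y|\ge2$, delete $z$ from $B_Z$ and set $B_W=\cD(W)$ for every $W$ below $Z$ with $|B_W|\ge2$.
\end{enumerate}
The \emph{site} of the repair is the node of $Y$ in type 1, and the node of $Z$ otherwise.

A repair brings in $q[Y]$ and deletes no value of $q$. So a flip needs at most two repairs, first for its leader $X$ and then for its other variable. A repair for $X$ only enlarges $B_X$, so $p[X]\in B_X$ at the start of each repair. Consequently $X$ is raised in a repair for the other variable, and type 1 occurs only with $Y=X$.

\medskip
\emph{Each outcome $r$ of the new box is reachable from the old box in at most $n$ flips.} Let $P$ be the set of variables above the site, and obtain $r^\circ$ from $r$ by giving $P$ the values of $q$. No variable of $P$ is raised, so each has in $q$ the worst value that the box allows at its node. We can therefore pass from $r^\circ$ to $r$ by improving variables of $P$ one at a time, from the lowest to the highest. It remains to reach $r^\circ$ by flips with distinct leaders outside $P$.

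In type 1, either $r^\circ$ is in the old box, or it is reached by improving $Y$ from $p[Y]$ to $q[Y]$. In type 2, start from $r^\circ$ with $Z=z$ and with the old value of $Y$. One flip led by $Z$ reaches $r^\circ$.

In type 3, start from the outcome $b$ obtained by descending $T$ and always taking the worst value that the old box allows. Its path passes through the site, and $b[Z]=z$. Let $W_0=Z$, and let $W_1,\dots,W_k$ be the variables below $Z$ with at least two values in the old box, in their order on the path of $b$. Each $W_i$ can be improved at its node on this path. For $i=k-1,\dots,0$, perform a flip that improves $W_i$ and sets $W_{i+1}$ to $r[W_{i+1}]$. In the last flip, give $Z$ the value $r[Z]$. These flips are legal, because $W_i$ and the variables above it are untouched when its turn comes. The other variables below $Z$ have only one value in both boxes, so the result is $r^\circ$.

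\medskip
\emph{At most $n-1$ consecutive repairs have type 3.} Consider two consecutive repairs of this type. Let the first have site $u$ and be made for the outcome $q$. Let the second be made for the outcome $q'$ and the variable $Y'$, and let $B$ be the box between them. For each variable below $u$, the box $B$ allows either one value or all values. Since $2\le|B_{Y'}|<|\cD(Y')|$, the variable $Y'$ occurs at or above $u$ on the path of $q$. All values of $q$ at or above $u$ are allowed by $B$, while $q'[Y']$ is not.

Hence $q'$ is a later outcome of the sequence, so $q'\succ_T q$. Their paths split at a node $w$ at or above the node of $Y'$ on the path of $q$. If $w$ is labeled $Y'$, the second site is strictly above $w$. Otherwise $w$ is strictly above $u$. Its variable is then raised in the second repair, as its value in $q$ shows, so the second site is at or above $w$. In both cases the second site is strictly above $u$. A site of type 3 has a variable below it, so only $n-1$ depths are possible.

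\medskip
\emph{There are at most $nM$ repairs.} Put $\varphi(0)=0$ and $\varphi(d)=d+1$ for $d\geq1$, and let
\[
\Phi(B)=\sum_X\varphi\bigl(|\cD(X)\setminus B_X|\bigr).
\]
Initially $\Phi=M$. Type 1 lowers $\Phi$. Deleting $z$ raises $\Phi$ by at most two. Filling $B_Y$ lowers it by $|\cD(Y)|\ge3$ in type 2, and by at least two in type 3. Thus $\Phi$ never rises, and it falls at least once in any $n$ consecutive repairs. When $\Phi=0$, the box contains every outcome and no further repair occurs.

\medskip
The final box contains $t$. Tracing $t$ back through the repairs gives a sequence of at most $n\cdot nM$ flips from $s$.
\end{proof}

The resulting upper bound is tight, even for nets that express only importance.

\begin{theorem}
\label{t:np}
Dominance testing in satisfiable rich full TCP-nets is NP-complete. For every fixed $m\ge3$, it is NP-hard for conditionally acyclic full nets with $m$ values per variable, no \textsf{cp}-arcs, and selector sets of size three.
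\end{theorem}

\begin{proof}
Membership follows from Theorem~\ref{t:short}. We reduce from \textsc{betweenness}, which is NP-complete \citep{Opatrny}: given triples $(i,j,k)$ of distinct elements, is there a linear order of the elements in which $j$ lies between $i$ and $k$ for every triple?

All domains are ordered $0<\dots<m-1$. The variables come in blocks $(A,B)$. First comes one block $(A_i,B_i)$ for each element, and then two blocks for each triple. Every variable is more important than all variables of later blocks. Within a block, $A\imp B$ if the \emph{condition} of the block holds, and $B\imp A$ otherwise. The condition of an element block is always true. The conditions of the two blocks of $(i,j,k)$ are
\[
(A_i>0\vee A_k>0)\wedge A_j=0
\qquad\text{and}\qquad
A_j>0\wedge(A_i=0\vee A_k=0).
\]
This net is full and conditionally acyclic. Let $s$ give every block the values $(0,m-1)$, and let $t$ give every block the values $(1,0)$.

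We claim that in any flipping sequence from $s$ to $t$, each block leads exactly one flip, which takes it from $(0,m-1)$ to $(1,0)$ while its condition holds. Assume this for all blocks before $(A,B)$. Then $A$ and $B$ change only in flips that they lead. The condition holds during an interval of time, since it is the conjunction of a statement that stays true once true and a statement that stays false once false. Only during this interval can $B$ be lowered, so the interval is nonempty. Before it, $B$ has its best value and leads no flip. After it, $B$ leads no flip because it must end at $0$. During it, $B$ cannot change $A$. Hence $A$ is never lowered, and it leads at most one flip. This flip is the only opportunity to lower $B$. So it occurs and sets $B$ to $0$, and $B$ leads no flip at all. The claim follows by induction.

Order the elements by the times of their flips. The first block of $(i,j,k)$ forces $i$ or $k$ to precede $j$, and the second forces $i$ or $k$ to follow $j$. So $j$ lies between them. Conversely, given a solution, flip the element blocks in its order, and flip the two blocks of $(i,j,k)$ just before and just after the block of $j$. This leads from $s$ to $t$.
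\end{proof}

\section{Full TCP-nets over Binary Variables}
\label{S:binary}

Over binary variables a consistent full net need not have a tree, and fullness gives no computational advantage. The step counter in the next proof follows \citet{Goldsmith}, and the use of three phases to keep neighboring cells in step goes back to \citet{Nakamura}.

\begin{theorem}
\label{t:binary}
Consider full TCP-nets over binary variables, with no \textsf{cp}-arcs and with selector sets of size at most a suitable constant.
\begin{enumerate}
\item Satisfiability is PSPACE-complete.
\item Dominance testing in satisfiable nets is PSPACE-complete.
\item Finding a non-dominated solution for a satisfiable net is PSPACE-hard, even if there are only two feasible outcomes and both are given.
\end{enumerate}
\end{theorem}

\begin{proof}
A cycle or a flipping sequence can be guessed one flip at a time, which gives the upper bounds. For hardness, fix a PSPACE-complete language $L$ and an input $w$. We pass from a machine to a row of cells, then to a CP-net, and finally to a binary TCP-net.

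\medskip
\emph{The machine.} We use a deterministic one-tape machine that works in polynomial space between two end markers. It has $w$ on a read-only track and a \emph{mode} $j\in\{0,1\}$ in its finite control. A \emph{pass} in mode $j$ erases the work tracks, arrives at a fixed configuration $c_j$, and then simulates a decider for $L$ on $w$. After each simulated step it increments a binary counter that is long enough for a genuine computation. It halts on overflow or on a malformed work track. On reaching a verdict, it either halts or starts a pass in the other mode. Erasing, simulating one step and incrementing each take a bounded number of sweeps. Hence, from any configuration, the machine eventually halts or starts a new pass. By counting its steps modulo three and idling, it makes the number of steps from $c_j$ to $c_{1-j}$ a multiple of three.

In \emph{version I}, the machine starts a new pass exactly when the verdict is to accept. It has an infinite run from some configuration if and only if $w\in L$. In \emph{version II}, it starts a new pass on acceptance in mode $0$ and on rejection in mode $1$. This version has no infinite run. It leads from $c_0$ to $c_1$ if $w\in L$, and from $c_1$ to $c_0$ otherwise.

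\medskip
\emph{The row.} Take cells $1,\dots,\ell$, with $\ell$ odd, each holding a symbol from a fixed alphabet. To \emph{fire} cell $i$ is to replace its symbol by $f_i(a,b)$, where $f_i$ is a partial function and $a,b$ are the symbols of its neighbors. A missing neighbor always reads as blank. A \emph{round} fires all odd cells and then all even cells.

The even cells hold the tape squares. The scanned square also holds the control state, and every other square holds an arrow pointing toward the head. An odd cell records the pair of adjacent squares. An even cell thus sees three consecutive squares, and it computes the next content of the middle one. We leave $f_i$ undefined on ill-formed arguments, on a halting state, on a wrong read-only symbol or end marker, and on arrows that do not fit a single head. All these conditions are local. A round is then possible exactly when the even cells spell a non-halting configuration, and it performs one step of the machine.

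\medskip
\emph{The CP-net.} The net $\cK$ has one variable for each cell, whose parents are the neighboring cells, and it has no importance arcs. A value of cell $i$ is a triple $(h,a,b)$, with a \emph{phase} $h\in\mathbb Z_3$ and \emph{inputs} $a,b$ on which $f_i$ is defined. Its symbol is $f_i(a,b)$. A cell is \emph{ahead} of a neighbor if its phase is larger by one modulo three. The edge between two neighbors is \emph{sound} if one is ahead of the other and has the other's symbol as its input from that side. Given its neighbors, a cell totally orders its values by the following criteria, in decreasing priority:
\begin{enumerate}
\item[(i)] its right edge, if any, is sound;
\item[(ii)] its left edge, if any, is sound;
\item[(iii)] all its edges are sound and it is ahead of all its neighbors;
\item[(iv)] a fixed total order on the values.
\end{enumerate}

Suppose that all edges are sound and all neighbors of a cell are ahead of it. Firing the cell and adding two to its phase is then an improving flip, by (iii). So rounds are simulated by flips, and an infinite run of the machine yields a cycle in $\cK$.

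Conversely, suppose that $\cK$ has a cycle. Give the edge $(i,i+1)$ weight $2^i$. By (i) and (ii), a flip that changes the set of sound edges increases its total weight. This set is therefore constant on the cycle. A cell with an unsound edge could flip only by (iv), so it does not flip on the cycle.

Now consider a flip of a cell whose edges are sound before and after it. If the phase changes, the cell passes from being behind all its neighbors to being ahead of them all, since (iii) excludes the reverse. By soundness, this flip is a firing. If the phase does not change, the flip follows (iv) and preserves the symbol. Indeed, either a neighbor that is ahead stores this symbol, or the cell is ahead of all its neighbors and their symbols fix its inputs.

The cycle cannot consist only of flips by (iv), so it contains a firing. Repeat the cycle forever. Between two firings of a cell, each neighbor must change its phase, and so must fire. Hence all cells fire infinitely often, and all edges are sound. Assign integer heights $H_i\equiv i \pmod 2$ so that, on each edge, the cell that is ahead is higher by one. A firing raises a height from $\tau-1$ to $\tau+1$ while the neighbors have height $\tau$. Let $\sigma_i(\tau)$ be the symbol of cell $i$ while its height is $\tau$. Then
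\[
\sigma_i(\tau+1)=f_i\bigl(\sigma_{i-1}(\tau),\sigma_{i+1}(\tau)\bigr)
\]
for all large $\tau$ with $\tau+1\equiv i\pmod 2$. This is an infinite sequence of rounds. Thus $\cK$ has a cycle exactly when the machine has an infinite run.

Let $o_j$ be the outcome of $\cK$ whose inputs are those read in a round that starts from $c_j$, with phase $0$ in odd cells and phase $1$ in even cells. It is computable in polynomial time, and all its edges are sound. Three rounds restore all phases. So if the machine leads from $c_j$ to $c_{1-j}$, then flips lead from $o_j$ to $o_{1-j}$.

\medskip
\emph{The binary net.} The net $\cN$ has a \emph{group} of binary variables for each cell, one variable for each value of the cell. Every variable prefers $1$ to $0$. A group with exactly one $1$ encodes the corresponding value. Any other assignment to the group is read as a fixed default value. Variables of earlier groups are unconditionally more important than those of later groups. Within a group, importance follows the order that $\cK$ gives to the values of the cell, given the values read from the neighboring groups. The net is full, its selector sets have constant size, and it is built in polynomial time. A flip of $\cK$ is simulated by moving a $1$ to a more important variable of its group.

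Consider a cycle of $\cN$. No flip reduces the number of $1$s, so every flip on the cycle moves a $1$ to a more important variable. A $1$ never moves to a later group, so on the cycle each $1$ stays in its group. Groups that do not contain exactly one $1$ are therefore read as constants. If some other group changes, the values read from the groups form a cycle of $\cK$. If none changes, the importance order within every group is constant, and the $1$s cannot move upward forever. Hence $\cN$ has a cycle exactly when $\cK$ does.

With version I, $\cN$ is satisfiable exactly when $w\notin L$. This proves (1), as PSPACE is closed under complement. With version II, $\cN$ is satisfiable. The encoding of $o_1$ dominates that of $o_0$ if $w\in L$, and the reverse holds otherwise. This proves (2) and (3).
\end{proof}

\section{Discussion}
\label{S:discussion}

Over domains of at least four values, a user who can rank every pair of attributes in every context has already chosen a lexicographic tree. Her preferences can depart from that tree only on outcomes that split at adjacent values. A model that needs more freedom must leave some pairs unranked, or weaken the meaning of importance, as \citet[Section 3.4]{BDS} consider doing for non-binary variables. In return for this rigidity, consistency has a test that inspects three statements at a time, and dominance has short proofs.

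Several cases are not settled here. We have not determined the complexity of reasoning in full nets with three-valued parents, where Example~\ref{e:ternary} shows that trees do not suffice, or in rich nets extended by a few binary variables. Our upper bounds concern full nets, and they say nothing about dominance in nets with many unranked pairs. We also do not know whether the factor $n^5$ in Theorem~\ref{t:robust} can be reduced substantially.

\subsection{Related Work}

\citet{Fishburn75} characterized lexicographic orders by an argument modeled on Arrow's theorem. His noncompensation axiom, also used by \citet{Petri}, requires a comparison to depend only on which attributes favor each outcome. It applies to all pairs of outcomes and excludes conditional importance. The closest result to Theorem~\ref{t:main} is that of \citet{Goswami}. They study orders on $\mathbb R_+^n$ that are lexicographic on each pair of attributes when all others are zero, and they obtain a lexicographic order by adding an axiom that forbids reversals when other attributes are added. Theorem~\ref{t:main} asks for a ruler in every plane, but imposes no relation between parallel planes. It covers finite domains and conditional preferences, and its conclusion is a tree.

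The trees themselves were developed by \citet{Wilson04,Wilson11} as a means of proving consistency and solving constrained problems, and by \citet{Booth} as a model to be learned. \citet{Fargier} and \citet{Rauer} show that deciding whether a conditional preference theory has such a model is coNP-complete. In this line of work, a tree with one variable per node is a sufficient condition for consistency. Theorem~\ref{t:consistency} and Corollary~\ref{c:complete} identify conditions under which it is necessary. \citet{Ahmed} also complete a network by eliciting importance for all remaining pairs. They work with acyclic networks and unconditional importance, so the order of the variables is part of their assumptions. The path argument in Theorem~\ref{t:robust} is a simple instance of the method used by \citet{Isaksson} in quantitative social choice.

\citet{BBDHP} placed dominance in NP for binary acyclic CP-nets with polynomially many paths between any two nodes. Theorem~\ref{t:short} applies to complete graphs and relies instead on the size of the domains. \citet{Goldsmith} proved consistency and dominance PSPACE-complete for generalized CP-nets, and \citet{Bouveret} did so for importance statements between sets of goods. \citet{Gartner} proved the same for recognizing acyclic unique sink orientations given by circuits; these are related to decisive orders on binary variables, in which every plane has a unique local optimum. Theorem~\ref{t:binary} adds that hardness holds when every pair is ranked by a complete table of constant size. It is therefore the step from two values to three that makes consistency tractable in full nets without \textsf{cp}-arcs.

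\begin{thebibliography}{99}

\bibitem[Ahmed and Mouhoub(2021)]{Ahmed}
Ahmed, S., \& Mouhoub, M. (2021). Constrained optimization with qualitative preferences. arXiv:2109.12179.

\bibitem[Booth et~al.(2010)]{Booth}
Booth, R., Chevaleyre, Y., Lang, J., Mengin, J., \& Sombattheera, C. (2010). Learning conditionally lexicographic preference relations. In \emph{Proceedings of ECAI}, pp.~269--274.

\bibitem[Boutilier et~al.(2004)]{BBDHP}
Boutilier, C., Brafman, R., Domshlak, C., Hoos, H., \& Poole, D. (2004). CP-nets: A tool for representing and reasoning with conditional ceteris paribus preference statements. \emph{Journal of Artificial Intelligence Research}, 21, 135--191.

\bibitem[Bouveret et~al.(2009)]{Bouveret}
Bouveret, S., Endriss, U., \& Lang, J. (2009). Conditional importance networks: A graphical language for representing ordinal, monotonic preferences over sets of goods. In \emph{Proceedings of IJCAI}, pp.~67--72.

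\bibitem[Brafman et~al.(2006)]{BDS}
Brafman, R.~I., Domshlak, C., \& Shimony, S.~E. (2006). On graphical modeling of preference and importance. \emph{Journal of Artificial Intelligence Research}, 25, 389--424. arXiv:1109.6345.

\bibitem[Fargier and Mengin(2021)]{Fargier}
Fargier, H., \& Mengin, J. (2021). A knowledge compilation map for conditional preference statements-based languages. Research report IRIT/RR-2021-02-FR. Extended version with S.~Mengel, arXiv:2102.04107.

\bibitem[Fishburn(1975)]{Fishburn75}
Fishburn, P.~C. (1975). Axioms for lexicographic preferences. \emph{Review of Economic Studies}, 42(3), 415--419.

\bibitem[G\"artner and Thomas(2015)]{Gartner}
G\"artner, B., \& Thomas, A. (2015). The complexity of recognizing unique sink orientations. In \emph{Proceedings of STACS}.

\bibitem[Goldsmith et~al.(2008)]{Goldsmith}
Goldsmith, J., Lang, J., Truszczy\'nski, M., \& Wilson, N. (2008). The computational complexity of dominance and consistency in CP-nets. \emph{Journal of Artificial Intelligence Research}, 33, 403--432.

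\bibitem[Goswami et~al.(2021)]{Goswami}
Goswami, M.~P., Mitra, M., \& Sen, D. (2021). A characterization of lexicographic preferences. arXiv:2108.03280.

\bibitem[Isaksson et~al.(2012)]{Isaksson}
Isaksson, M., Kindler, G., \& Mossel, E. (2012). The geometry of manipulation: A quantitative proof of the Gibbard--Satterthwaite theorem. \emph{Combinatorica}, 32(2), 221--250.

\bibitem[Nakamura(1974)]{Nakamura}
Nakamura, K. (1974). Asynchronous cellular automata and their computational ability. \emph{Systems, Computers, Controls}, 5(5), 58--66.

\bibitem[Opatrny(1979)]{Opatrny}
Opatrny, J. (1979). Total ordering problem. \emph{SIAM Journal on Computing}, 8(1), 111--114.

\bibitem[Petri and Voorneveld(2016)]{Petri}
Petri, H., \& Voorneveld, M. (2016). Characterizing lexicographic preferences. \emph{Journal of Mathematical Economics}, 63, 54--61.

\bibitem[Rauer and Basu(2026)]{Rauer}
Rauer, E., \& Basu, S. (2026). On sufficient conditions for consistency checking in CP-theory preferences. In \emph{Proceedings of KR}.

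\bibitem[Wilson(2004)]{Wilson04}
Wilson, N. (2004). Consistency and constrained optimisation for conditional preferences. In \emph{Proceedings of ECAI}, pp.~888--892.

\bibitem[Wilson(2011)]{Wilson11}
Wilson, N. (2011). Computational techniques for a simple theory of conditional preferences. \emph{Artificial Intelligence}, 175(7--8), 1053--1091.

\end{thebibliography}

\end{document}
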